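# A Minimax Optimal Heterogeneous Synthetic Learner for Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic learners estimate a heterogeneous treatment effect (HTE) by imputing counterfactuals with synthetic controls and regressing the imputed effects on features. Their known convergence rates assume a linear effect and rest on limit theory for a fixed number of units. We remove both restrictions by training the weights of all treated units jointly against the error of the second-stage regression. Consider $n$ bounded control units, independent periods, $T_0$ periods before treatment and $T_1$ after. Over every compact convex class of effects, our learner attains the minimax rate of an oracle that knows the weights, plus a term of order $\log(2n)/(T_0T_1)$. A matching lower bound holds when $n$ is polynomially larger than $T_0+T_1$. Fitting the weights one unit at a time can instead leave an error of order $1/(\sqrt{T_0}\,T_1)$, however many units are treated. The upper bounds extend to geometrically mixing panels with additional logarithmic factors.

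## 1 Introduction

When a policy reaches many units at once, one often wants to know how its effect varies with their features. In panel data, the synthetic control (SC) method imputes the missing outcomes of a treated unit by a weighted combination of control units (Abadie et al., 2010). Shen, Wan, Cai and Song (2022) built HTE estimators on this idea. They fit an SC to each unit and regress the imputed effects on the features. With $m$ treated and $n$ control units, their main theorem states a mean squared error of

$$O_p\{(m^{-1}+n^{-1}+T_0^{-1})\,T_1^{-1}\}.\tag{1}$$

This rate requires a linear effect, and the nonlinear case is left open. Its proof also uses a fixed-dimensional limit theorem for the weights. It therefore does not cover wide panels, such as the application in that paper, which has 359 controls and 120 pre-treatment periods. Wide panels raise a real difficulty. The weights must be regularized, similar units inherit similar biases, and the second-stage regression cannot average these biases away.

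**Contributions.** First, we propose the *joint synthetic learner*. It adds a placebo residual to the input of the regression method, records how the fit moves, and uses this movement to update the weights of all treated units. The weights are thus trained to remove the errors to which the regression is sensitive.

Second, we prove a finite-sample oracle inequality for any convexly penalized least squares method and all $m$ and $n$. Write $T_*=\min(T_0,T_1)$. For linear effects the risk is of order

$$\frac1{mT_*}+\frac{\log(2n)}{T_0T_1}.$$

For any compact convex class of effects, the first term becomes the minimax risk of ordinary regression over that class, and the second term is unchanged. We need neither the two-side model behind (1) nor any condition on the Gram matrix of the controls. We do assume bounded control outcomes, and the sharp results assume independent periods.

Third, we show that both terms are necessary in wide panels, including the logarithm. We also show that the one-side X-learner of Shen et al. can miss this rate by a polynomial factor.

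## 2 Related Works

**Average effects with panel data.** Chernozhukov et al. (2021) study SC weights in an $\ell_1$ ball with many controls. Ben-Michael et al. (2022) show that the fit to the average treated unit matters for the average effect. Our method extends that pooling principle to nonlinear regressions, where the relevant averages are not known in advance. Online learning was brought to SC by Viviano and Bradic (2023) and Chen (2023). Their regret bounds concern prediction for a single treated unit.

**HTE estimation with non-panel data.** Künzel et al. (2019), Nie and Wager (2021) and Kennedy (2023) give conditions under which two-stage learners match an oracle. Their nuisance functions are shared across units. Here each treated unit has its own $n$ nuisance parameters, which may be unrelated to its features. Our oracle benchmark is the minimax risk of Gaussian regression, which Neykov (2022) characterizes for convex classes.

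**HTE estimation with panel data.** Shen et al. (2022) is the closest work. Levi et al. (2024) combine regression trees with a low-rank model. Lan et al. (2025) assume conditional parallel trends. Mehrotra et al. (2026) treat low-rank panels randomized independently across units and times. Hoshino and Nakakita (2026) study inference under errors induced by shared controls, for a fixed treated set and a given first stage. To our knowledge, the minimax rate for HTE estimation in the SC model with many controls was not known.

## 3 Problem Formulation

### 3.1 Setup

Let $T=T_0+T_1$, and assume $T_*\ge1$ and $\max(T_0,T_1)\ge3$. At time $t$ we observe the outcomes $Y_t\in\mathbb R^m$ of the treated units and $Z_t\in\mathbb R^n$ of the controls. We condition on the treated set and on its features $x_1,\dots,x_m\in\mathbb R^d$.

On $\mathbb R^m$ we use the inner product $\langle u,u^\circ\rangle=m^{-1}\sum_iu_iu^\circ_i$ and its norm $\|\cdot\|$. Gradients refer to this inner product. The unnormalized Euclidean norm is $|\cdot|$. The symbol $g$ denotes an independent standard Gaussian vector. We write $X\preceq X^\circ$ if $\mathbb E\phi(X)\le\mathbb E\phi(X^\circ)$ for every convex $\phi$. The constants $c,C>0$ are universal.

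### 3.2 Causal Estimands of Interest

Let $Y_t(0)$ and $Y_t(1)$ be the potential outcomes of the treated units. We assume no anticipation and no interference. Our target is

$$\tau_i=\tau(x_i)=\mathbb E\{Y_{i,t}(1)-Y_{i,t}(0)\},\qquad i\le m,\quad t>T_0,$$

with loss $\|\hat\tau-\tau\|^2$. This is the heterogeneous effect on the treated. Under the stronger ignorability condition used for (1), Shen et al. identify it with the HTE. We adopt their one-side model and add unit intercepts.

**Assumption 3.1 (SC model).** There are $a\in\mathbb R^m$ and $W\in\mathbb R^{m\times n}$, each row of $W$ having $\ell_1$ norm at most one, such that

$$Y_t(0)=a+WZ_t+\varepsilon_t,\qquad Y_t=Y_t(0)+\mathbf 1\{t>T_0\}(\tau+\zeta_t).$$

**Assumption 3.2 (Sampling).** For known $B,\sigma>0$:

(a) The pairs $(Z_t,\varepsilon_t)$ are i.i.d. The vectors $\zeta_t$ are i.i.d. and independent of these pairs.

(b) Each coordinate of $Z_t$ lies in a fixed interval of length $B$.

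(c) $\varepsilon_t\preceq\sigma g$ and $\zeta_t\preceq\sigma g$.

The controls may depend on one another, and on $\varepsilon_t$, in any way. Part (c) holds for every centered sub-Gaussian vector, with $\sigma$ a universal multiple of its sub-Gaussian constant (van Handel, 2025).

## 4 Methodology

### 4.1 Base Learners and Paired Periods

A *base learner* is a map

$$\mathcal A(y)=\arg\min_{u\in\mathbb R^m}\{\tfrac12\|y-u\|^2+\operatorname{pen}(u)\},$$

where $\operatorname{pen}+\frac14\|\cdot\|^2$ is proper, closed and convex. The features enter through the penalty. Examples include linear regression, kernel ridge regression, the lasso and isotonic regression. The user supplies a base learner $\mathcal A_v$ for each noise variance $v$.

Set

$$K=\min\{T_*,\lfloor\max(T_0,T_1)/3\rfloor\},\qquad J=\lfloor\{\max(T_0,T_1)-K\}/(2K)\rfloor.$$

Then $J\ge1$, $K\ge T_*/5$ and $JK^2\ge T_0T_1/30$. We form disjoint pairs of periods and take the differences of $Y$ and $Z$ within each pair, which removes $a$.

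- Each of $K$ *effect pairs* $(y,z)$ is a post-treatment period minus a pre-treatment period. It satisfies $y=\tau+Wz+e+\zeta$, where $(z,e)$ is the difference of two independent copies of $(Z_1,\varepsilon_1)$.
- Each of $KJ$ *placebo pairs* $(\tilde y,\tilde z)$ uses two periods from the longer of the two regimes. It satisfies $\tilde y=W\tilde z+\tilde e$.

The pair $(\tilde z,\tilde e)$ is distributed as $(z,e)$, except that $\tilde e$ may also contain an independent difference of two copies of $\zeta_1$. Since $\tilde e$ is a sum of at most four independent terms dominated by $\sigma g$, we have $\tilde e\preceq2\sigma g$.

### 4.2 The Joint Synthetic Learner

As in the exponentiated gradient method of Kivinen and Warmuth (1997), we parametrize the weights by $G\in\mathbb R^{m\times n}$:

$$\mathcal W(G)_{ij}=\frac{\sinh G_{ij}}{\sum_{l=1}^n\cosh G_{il}}.$$

**Algorithm 1 (One pass).** The inputs are a starting value $S_0\in\mathbb R^m$ and a length $M$.

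- **Step 1. Tuning.** Set $\alpha=128^{1/M}-1$, $\rho=1/(1+\alpha)$, $v=50\alpha(1+\alpha)\sigma^2$, $\mathcal A=\mathcal A_v$ and $G=0$. Perform Steps 2 and 3 for $k=1,\dots,M$, with $\omega_k=\rho^{M-k+1}$.
- **Step 2. Weight training.** For $j=1,\dots,J$, set $W_{kj}=\mathcal W(G)$. Take an unused placebo pair, put $\tilde r_{kj}=\tilde y-W_{kj}\tilde z$, draw $\xi_{kj}\sim\mathcal N(0,vI_m/4)$, and update
$$G\leftarrow G+\frac{\omega_k}{8\alpha B^2}\big\{\mathcal A(S_{k-1}+\xi_{kj}+2\alpha\tilde r_{kj})-\mathcal A(S_{k-1}+\xi_{kj})\big\}\tilde z^\top.$$
- **Step 3. Imputation.** Let $\bar W_k=J^{-1}\sum_jW_{kj}$. Take an unused effect pair and set $S_k=\rho\{S_{k-1}+\alpha(y-\bar W_kz)\}$.
- **Step 4. Regression.** Return $\mathcal A(S_M)$.

**Algorithm 2 (Joint synthetic learner).**

- **Step 1. Initialization.** Compute any $\hat\tau_{\rm init}$ from one effect pair and $J$ placebo pairs. A constant is allowed.
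- **Step 2. Refinement.** For $p=\lfloor K/2\rfloor-1,\dots,1,0$, run Algorithm 1 from the current estimate with length $M_p=1+\lfloor2^{-p-2}(K-1)\rfloor$. Return the final estimate $\hat\tau$.

The lengths sum to at most $K-1$, so there are enough pairs. If $K=1$, Step 2 is empty. The passes require $O(T)$ calls to the base learners and $O(mnT)$ further operations.

## 5 Theory

We first bound the error of one pass and deduce the convergence rates. We then give lower bounds and treat dependent periods. All proofs are in the appendix. Assumptions 3.1 and 3.2 hold unless stated otherwise.

The quality of the base learners is measured by

$$Q(v)=\|\mathcal A_v(\tau)-\tau\|^2+\mathbb E\langle\mathcal A_v(\tau+\sqrt v g),\sqrt v g\rangle.$$

This is the squared error on noiseless data plus $v/m$ times the degrees of freedom in Gaussian regression. It involves neither the weights nor the controls.

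**Lemma 5.1 (Error of one pass).** If $S_0$ is independent of the pairs and Gaussian draws used in Algorithm 1, then

$$\mathbb E\|\mathcal A(S_M)-\tau\|^2\le\tfrac18\mathbb E\|S_0-\tau\|^2+9Q(v)+\frac{128\alpha^2B^2\log(2n)}J.$$

**Theorem 1 (Oracle inequality).** The value $v_p$ of $v$ in pass $p$ satisfies $v_p\le C2^p\sigma^2/T_*$, and

$$\mathbb E\|\hat\tau-\tau\|^2\le9\sum_p8^{-p}Q(v_p)+C\frac{B^2\log(2n)}{T_0T_1}+3e^{-T_*/5}\,\mathbb E\|\hat\tau_{\rm init}-\tau\|^2.$$

The middle term depends neither on $m$ nor on the base learner. For linear effects and for convex classes, a suitable initial value absorbs the last term, even when $T_1=1$.

**Corollary 5.1 (Linear effects).** Let $\tau(x)=x^\top\beta$, and let every $\mathcal A_v$ be least squares on the features. With the initial value in Appendix A.3,

$$\mathbb E\|\hat\tau-\tau\|^2\le C\left\{\frac{d\sigma^2}{mT_*}+\frac{B^2\log(2n)}{T_0T_1}\right\}.$$

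If the eigenvalues of $m^{-1}\sum_ix_ix_i^\top$ are at least $\lambda>0$, the mean squared error at any $x$ is at most $|x|^2/\lambda$ times this bound. In place of Assumption 3.2(c), it suffices that $\varepsilon_t$ and $\zeta_t$ are centered with covariance matrices at most $\sigma^2I_m$.

For $T_1\le T_0$ the rate is $\{m^{-1}+\log(2n)/T_0\}/T_1$. It is at most of the order (1) when $n\log(2n)\le T_0$, and it remains valid for exponentially many controls.

For $T_1>T_0$, one cannot replace $T_*$ by $T_1$ in the one-side model, even if $a=0$. A single constant control acts as an unknown intercept, which only the pre-treatment periods can separate from $\tau$. The proof of (1) misses this term because its Lemma C.1 bounds the squared norm of a sum over periods by the sum of the squared norms.

We now turn to nonlinear effects. For a class $\mathcal F\subset\mathbb R^m$ of effect vectors, define the regression minimax risk

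$$R(\mathcal F,v)=\inf_{\hat f}\sup_{\tau\in\mathcal F}\mathbb E\|\hat f(\tau+\sqrt v g)-\tau\|^2.$$

With Gaussian errors, an oracle that knows $W$ faces this problem with $v\asymp\sigma^2/T_*$. A class is *star-shaped* if it contains the segments from one of its points to all the others.

**Theorem 2 (General classes).** Let $\mathcal F$ be compact and convex. There are base learners and an initial value for which

$$\sup_{\tau\in\mathcal F}\mathbb E\|\hat\tau-\tau\|^2\le C\left\{R(\mathcal F,\sigma^2/T_*)+\frac{B^2\log(2n)}{T_0T_1}\right\}.$$

If $\mathcal F$ is compact and only star-shaped, the same holds with the additional term $3e^{-T_*/5}\operatorname{diam}(\mathcal F)^2$.

For a Hölder ball of smoothness $s$ on $[0,1]^d$, the classical regression bound makes the first term $O\{(\sigma^2/(mT_*))^{2s/(2s+d)}\}$. The weights need not vary smoothly with the features. The star-shaped case covers nonconvex classes such as bounded sparse linear effects.

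Let $\mathcal R(\mathcal F)$ be the minimax risk in the panel problem. The supremum runs over $\tau\in\mathcal F$ and all models satisfying Assumptions 3.1 and 3.2.

**Theorem 3 (Lower bound).** For every class, $\mathcal R(\mathcal F)\ge R(\mathcal F,\sigma^2/T_*)$. Suppose also that $n\ge48T$ and that $\mathcal F$ contains a segment $\{f^\circ+\theta\mathbf 1:|\theta|\le b\}$ with $0<b\le B$. Then, for every $m$ and $\sigma>0$,

$$\mathcal R(\mathcal F)\ge\frac{cb^2}{T_*}\min\left\{1,\frac{\log(n/T)}T\right\}.$$

Since $TT_*\le2T_0T_1$, Theorems 2 and 3 give the minimax rate.

**Corollary 5.2 (Minimax rate).** Let $\mathcal F$ be compact and convex and contain such a segment. If $\max(48T,T^{1+\kappa})\le n\le e^T$ for some $\kappa>0$, then

$$\mathcal R(\mathcal F)\asymp R(\mathcal F,\sigma^2/T_*)+\frac{B^2\log n}{T_0T_1},$$

with constants depending only on $\kappa$ and $b/B$.

The next result explains why we train the weights jointly. It applies to the one-side X-learner of Shen et al. with a linear second stage.

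**Proposition 5.1 (Separate fits are suboptimal).** Suppose each $\hat w_i$ has $\ell_1$ norm at most one and is computed from the pre-treatment outcomes of unit $i$ and the controls. Let $\hat\tau$ be the least squares fit, with an intercept, of the imputed effects $Y_{i,t}-\hat w_i^\top Z_t$, $t>T_0$, on $x_i$. If $n\ge176T_0$, then for every $m$ there is a model with $a=\tau=0$, $B=2$ and $\sigma=1$ in which

$$\mathbb E\|\hat\tau-\tau\|^2\ge\frac1{4\sqrt{T_0}\,T_1}.$$

For fixed $d$, $m\ge T_0\ge T_1$ and $n$ polynomial in $T_0$, Corollary 5.1 is smaller by a factor of order $\sqrt{T_0}/\log T_0$.

Finally, we allow dependence over time. Fix an integer $\ell\le T_*/6$. Cut each regime into stretches of length $2\ell$, and run the learner on the averages over the first half of each stretch, with $\sigma^2/\ell$ in place of $\sigma^2$.

**Corollary 5.3 (Dependent periods).** Replace Assumption 3.2(a) and (c) by the following conditions. The processes $(Z_t,\varepsilon_t)$ and $(\zeta_t)$ are strictly stationary and mutually independent, with joint $\beta$-mixing coefficients $\beta_{\rm mix}$. Averages of $\ell$ consecutive $\varepsilon_t$, or $\zeta_t$, are $\preceq\sigma g/\sqrt\ell$.

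Then, with probability at least $1-T\beta_{\rm mix}(\ell)$, the estimator equals a random vector that satisfies the bounds of Theorems 1 and 2 and Corollary 5.1, with $B^2$ replaced by $\ell^2B^2$ and $e^{-T_*/5}$ by $e^{-T_*/(20\ell)}$.

Under geometric mixing one can take $\ell\asymp\log T$. The oracle term is unchanged, and the cost of learning the weights grows by a factor $\log^2T$.

## 6 Discussions

In wide panels, not knowing the SC weights adds a term of order $B^2\log n/(T_0T_1)$ to the minimax risk of HTE estimation, however complex the convex class of effects is.

Several questions remain. First, our bounds need not match when $n$ is of order $T$ or smaller, and the lower bound does not cover the more restrictive two-side model. Second, we do not know whether the extra logarithms under mixing are necessary. Third, for nonlinear effects we measure error at the features of the treated units only. Finally, the results are theoretical. We have not optimized constants or run experiments. Theorem 1 applies to standard regression methods, but the base learners in Theorem 2 are not computationally efficient in general.

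## Appendix A. Proofs

### A.1 Two Auxiliary Lemmas

The first lemma is a row-wise version of the standard small-loss regret bound (Kivinen and Warmuth, 1997; Srebro et al., 2010).

**Lemma A.1.** Let $\phi_1,\phi_2,\dots$ be a finite sequence of nonnegative convex functions whose subgradients satisfy $\|\nabla\phi_t\|^2\le L\phi_t$. Starting from $G_1=0$, set

$$W_t=\mathcal W(G_t),\quad h_t=\nabla\phi_t(\tilde y_t-W_t\tilde z_t),\quad G_{t+1}=G_t+h_t\tilde z_t^\top/(LB^2).$$

Then, for every realization,

$$\sum_t\phi_t(\tilde y_t-W_t\tilde z_t)\le2\sum_t\phi_t(\tilde e_t)+2LB^2\log(2n).$$

*Proof.* Put $\eta=1/(LB^2)$ and $\psi(G)=m^{-1}\sum_i\log\sum_j2\cosh G_{ij}$. The entries of $\tilde z_t$ lie in $[-B,B]$, so Hoeffding's lemma in each row gives

$$\psi(G_{t+1})\le\psi(G_t)+\eta\langle h_t,W_t\tilde z_t\rangle+\eta^2B^2\|h_t\|^2/2.$$

Also $\psi(0)=\log(2n)$ and $\psi(G)\ge m^{-1}\sum_i\max_j|G_{ij}|\ge m^{-1}\sum_{i,j}W_{ij}G_{ij}$. Summing over $t$,

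$$\sum_t\langle h_t,(W-W_t)\tilde z_t\rangle\le LB^2\log(2n)+\tfrac12\sum_t\phi_t(\tilde y_t-W_t\tilde z_t).$$

By convexity, the left side is at least $\sum_t\{\phi_t(\tilde y_t-W_t\tilde z_t)-\phi_t(\tilde e_t)\}$. Rearranging proves the claim. ∎

**Lemma A.2.** Let $N\le\|\cdot\|$ be a seminorm. From one effect pair and $J$ placebo pairs one can compute $\hat\Delta$ with

$$\mathbb EN(\hat\Delta-\tau)^2\le18\,\mathbb EN(\sigma g)^2+16B^2\log(2n)/J.$$

*Proof.* Apply Lemma A.1 with $\phi_t=N^2$ and $L=4$. Let $\bar W$ be the average of the $J$ iterates, and set $\hat\Delta=y-\bar Wz$. Each $W_t$ is independent of placebo pair $t$. Jensen's inequality, applied to the average and to any extra noise in $\tilde e_t$, gives

$$\mathbb EN\{e+(W-\bar W)z\}^2\le\frac1J\sum_t\mathbb EN(\tilde y_t-W_t\tilde z_t)^2\le2\,\mathbb EN(2\sigma g)^2+\frac{8B^2\log(2n)}J.$$

Finally, $N(\hat\Delta-\tau)^2\le2N\{e+(W-\bar W)z\}^2+2N(\zeta)^2$ and $\zeta\preceq\sigma g$. ∎

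### A.2 Proof for Lemma 5.1

We use a Gaussian-smoothed potential, a device familiar in online learning (Abernethy et al., 2014). Our potential depends on the unknown $\tau$. Its Bregman divergence at the current iterate does not, and this divergence is the loss on which the algorithm trains.

**Step 1: Define the potential.** Let $\Psi$ be the convex conjugate of $\frac12\|\cdot\|^2+\operatorname{pen}$. That function is $\frac12$-strongly convex, so $\nabla\Psi=\mathcal A$ is 2-Lipschitz. Put

$$\mathcal D_y(u)=\Psi(y+u)-\Psi(y)-\langle\mathcal A(y),u\rangle.$$

This function is convex, has a 2-Lipschitz gradient, and satisfies

$$0\le\mathcal D_y(u)\le\|u\|^2,\qquad\|\nabla\mathcal D_y(u)\|^2\le4\mathcal D_y(u).\tag{A.1}$$

The last inequality follows from nonnegativity at $u-\nabla\mathcal D_y(u)/2$.

Let $\Phi=\mathcal D_\tau$ and $P=\mathbb E\Phi(\sqrt v g)$. Convexity gives $\Phi(u)\le\langle\nabla\Phi(u),u\rangle$, so

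$$\|\mathcal A(\tau)-\tau\|^2+P\le Q(v).\tag{A.2}$$

Set $s=\sqrt v/2$ and $s_1=(s^2+25\alpha^2\sigma^2)^{1/2}$, and define

$$V(x)=\mathbb E\Phi(x+sg),\qquad U(x)=\mathbb E\Phi(x+s_1g).$$

Write $s_1=\rho s+(1-\rho)s_2$. Then

$$s_1\le s_2=s+\frac{s_1-s}{1-\rho}\le s+\frac{25\alpha(1+\alpha)\sigma^2}{2s}=\sqrt v.$$

The map $t\mapsto\Phi(tg)$ is nondecreasing for $t\ge0$. Convexity of $\Phi$ therefore yields

$$U(\rho x)\le\rho V(x)+(1-\rho)P.\tag{A.3}$$

**Step 2: Derive a recursion.** Let $X_k=S_k-\tau$. Then $X_k=\rho(X_{k-1}+\alpha r_k)$, where

$$r_k=e+\zeta+(W-\bar W_k)z$$

comes from a fresh effect pair and has mean zero given the past. Define

$$D_k(u)=\mathbb E_g\mathcal D_{S_{k-1}+sg}(u)=V(X_{k-1}+u)-V(X_{k-1})-\langle\nabla V(X_{k-1}),u\rangle.$$

The equality holds because $\Phi$ and $\Psi(\tau+\cdot)$ differ by an affine function. Hence

$$\mathbb EV(X_{k-1}+\alpha r_k)=\mathbb EV(X_{k-1})+\mathbb ED_k(\alpha r_k),$$

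$$\mathbb EU(X_{k-1})=\mathbb EV(X_{k-1})+\mathbb ED_k(5\alpha\sigma g).$$

Put $\gamma_k=\mathbb ED_k(\alpha r_k)-\mathbb ED_k(5\alpha\sigma g)$. By (A.3),

$$\mathbb EU(X_k)\le\rho\{\mathbb EU(X_{k-1})+\gamma_k\}+(1-\rho)P.$$

Since $\rho^M=1/128$, iteration gives

$$\mathbb EU(X_M)\le\frac{\mathbb EU(X_0)}{128}+P+\sum_k\omega_k\gamma_k.\tag{A.4}$$

**Step 3: Bound the sum by the regret.** Convexity gives

$$D_k(\alpha r_k)\le\tfrac12D_k(2\alpha\zeta)+\frac1{2J}\sum_jD_k\big(2\alpha\{e+(W-W_{kj})z\}\big).$$

The effect pair, the placebo pair $(k,j)$ and $\xi_{kj}$ are independent of one another and of $(S_{k-1},W_{kj})$. In expectation we may thus replace $(z,e)$ by $(\tilde z,\tilde e)$. Any extra noise in $\tilde e$ only increases the expectation. Therefore

$$\mathbb ED_k(\alpha r_k)\le\tfrac12\mathbb ED_k(2\alpha\sigma g)+\frac1{2J}\sum_j\mathbb E\,\mathcal D_{S_{k-1}+\xi_{kj}}(2\alpha\tilde r_{kj}).$$

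The updates in Algorithm 1 are those of Lemma A.1 for the losses $\phi_{kj}(r)=\omega_k\mathcal D_{S_{k-1}+\xi_{kj}}(2\alpha r)$ with $L=16\alpha^2$. This value of $L$ is valid by (A.1) and $\omega_k\le1$. The lemma and $\tilde e\preceq2\sigma g$ give

$$\sum_k\omega_k\mathbb ED_k(\alpha r_k)\le\sum_k\omega_k\mathbb E\{\tfrac12D_k(2\alpha\sigma g)+D_k(4\alpha\sigma g)\}+\frac{16\alpha^2B^2\log(2n)}J.$$

Since $D_k$ is convex and vanishes at zero, $\frac12D_k(2u)+D_k(4u)\le(\frac15+\frac45)D_k(5u)$. Consequently,

$$\sum_k\omega_k\gamma_k\le16\alpha^2B^2\log(2n)/J.\tag{A.5}$$

**Step 4: Conclude.** Smoothness and (A.1) give

$$\Phi(u+x)\le\Phi(u)+\langle\nabla\Phi(u),x\rangle+\|x\|^2\le2\Phi(u)+2\|x\|^2.$$

Thus $\mathbb EU(X_0)\le2P+2\mathbb E\|X_0\|^2$. Moreover, $\mathcal A(S_M)-\mathcal A(\tau)=\nabla\Phi(X_M)$, and $\Phi\le U$ by Jensen's inequality. By (A.1),

$$\|\mathcal A(S_M)-\tau\|^2\le2\|\mathcal A(\tau)-\tau\|^2+8U(X_M).$$

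Take expectations and apply (A.4), (A.5) and (A.2). ∎

### A.3 Proofs for Theorem 1 and Corollary 5.1

If there is at least one pass, then $K\ge2$ and $M_p\ge2^{-p-3}K$. Bernoulli's inequality gives $\alpha\le127/M_p\le C2^p/K$ in pass $p$. As $1+\alpha\le128$, the bound on $v_p$ follows.

Iterating Lemma 5.1 multiplies the contribution of pass $p$ by $8^{-p}$. The last terms of the lemma sum to at most

$$\frac{CB^2\log(2n)}{JK^2}\sum_p8^{-p}4^p\le\frac{CB^2\log(2n)}{T_0T_1}.$$

The initial error is multiplied by $8^{-\lfloor K/2\rfloor}\le3e^{-T_*/5}$. This proves Theorem 1.

For the corollary, let $H$ be the least squares projection. Then $Q(v)\le vd/m$. Apply Lemma A.2 with $N(u)=\|Hu\|$, and take $\hat\tau_{\rm init}=H\hat\Delta$. Its risk is at most $18d\sigma^2/m+16B^2\log(2n)/J$. The stated bound follows from Theorem 1 and

$$e^{-T_*/5}\le C/T_*,\qquad e^{-T_*/5}/J\le C/(T_0T_1).\tag{A.6}$$

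The pointwise bound follows from $\lambda|\hat\beta-\beta|^2\le\|\hat\tau-\tau\|^2$. Finally, apart from centering, Assumption 3.2(c) was applied only to $D_k(u)=\|Hu\|^2/2$ and to $N^2$. The covariance bounds suffice for these quadratic functions. ∎

### A.4 Proof for Theorem 2

Call a set $\delta$-separated if its pairwise distances exceed $\delta$. A maximal $\delta$-separated subset of $\mathcal F$ is finite and is a $\delta$-cover.

**Step 1: Record properties of $R$.** Let $v_*=\sigma^2/T_*$. The risk $R(\mathcal F,v)$ is nondecreasing in $v$. Shrinking $\mathcal F$ toward its star center by the factor $t^{-1/2}$ shows that

$$R(\mathcal F,tv)\le tR(\mathcal F,v),\qquad t\ge1.\tag{A.7}$$

The class contains a segment of length at least $\operatorname{diam}(\mathcal F)/2$. Le Cam's two-point bound therefore gives $R(\mathcal F,v_*)\ge c\min\{v_*/m,\operatorname{diam}(\mathcal F)^2\}$. If $\operatorname{diam}(\mathcal F)^2\le v_*/m$, a constant learner and initial value in $\mathcal F$ prove the theorem. We may thus assume $v_*/m\le CR(\mathcal F,v_*)$.

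Next let $\delta^2=9R(\mathcal F,v)$, and let $\mathcal S\subset\mathcal F$ be $\delta$-separated and contained in a ball of radius $r$. Some estimator has maximal risk at most $\delta^2/8$. By Markov's inequality, rounding it identifies a uniform element of $\mathcal S$ with probability at least $1/2$. The mutual information is at most $mr^2/(2v)$, so Fano's inequality gives

$$\#\mathcal S\le4\exp(mr^2/v).\tag{A.8}$$

**Step 2: Construct the base learners.** We use Q-aggregation (Dai et al., 2012). Given $v$, let $\delta^2=9R(\mathcal F,256v)$, and let $\mathcal P$ be a maximal $\delta$-separated subset of $\mathcal F$. Define

$$\operatorname{pen}(u)=\tfrac14\min\Big\{\sum_{f\in\mathcal P}\pi_f\|f-u\|^2:\ \pi\text{ a probability vector},\ \sum_f\pi_ff=u\Big\},$$

with value $+\infty$ outside the convex hull of $\mathcal P$. Adding $\|u\|^2/4$ gives $\frac14\min_\pi\sum_f\pi_f\|f\|^2$ under the same constraints, which is closed and convex in $u$. So this penalty defines a base learner $\mathcal A_v$.

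Choose $f_0\in\mathcal P$ within $\delta$ of $\tau$. Let $u=\mathcal A_v(\tau+x)$, and let $\pi$ attain $\operatorname{pen}(u)$. Compare the objective at $u$ and at $f_0$, where the penalty is zero. For $x=0$ this gives $\|\mathcal A_v(\tau)-\tau\|\le\delta$. For general $x$ it gives

$$\tfrac14\sum_f\pi_f\|f-\tau\|^2\le\langle x,u-\tau\rangle+\delta^2/2-\langle x,f_0-\tau\rangle,$$

and hence

$$\langle x,u-\tau\rangle\le2\max_{f\in\mathcal P}\{\langle x,f-\tau\rangle-\tfrac18\|f-\tau\|^2\}+\delta^2/2-\langle x,f_0-\tau\rangle.$$

Take $x=\sqrt v g$ and $\mu=m/(256v)$. The exponential moment bound with parameter $m/(8v)$ shows that the expected maximum is at most

$$\frac{8v}m\log\sum_{f\in\mathcal P}e^{-2\mu\|f-\tau\|^2}\le\frac{8v}m\log\int_0^\infty4e^{\mu t}\,2\mu e^{-2\mu t}\,dt=\frac{8v}m\log8.$$

Here we used (A.8) at variance $256v$. It follows that $Q(v)\le14R(\mathcal F,256v)+34v/m$. By Step 1, $Q(v_p)\le C2^pR(\mathcal F,v_*)$. Theorem 1 with a constant initial value in $\mathcal F$ now proves the star-shaped case.

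**Step 3: Bound the number of difference directions.** Suppose $\mathcal F$ is convex, and now put $\delta^2=9R(\mathcal F,\sigma^2)$ and $h=m\delta^2/\sigma^2$. Let $u_1,\dots,u_q$ be a maximal $6\delta$-separated subset of $\{u\in\mathcal F-\mathcal F:\|u\|=12\delta\}$. Choose $f_j$ with $f_j,f_j+u_j\in\mathcal F$. We bound $q$ by a counting argument in the spirit of Rogers and Shephard (1957).

Let $\mathcal P_1$ and $\mathcal P_4$ be maximal $\delta$-separated and $4\delta$-separated subsets of $\mathcal F$. By (A.8), $\#\mathcal P_1\le4e^{16h}\#\mathcal P_4$. Assign each pair $(j,f)$, with $j\le q$ and $f\in\mathcal P_4$, to a point of $\mathcal P_1$ within $\delta$ of $(f_j+f)/2$. Some point $f^*$ receives at least $q/(4e^{16h})$ pairs.

These pairs have distinct indices $j$, because $\mathcal P_4$ is $4\delta$-separated. The corresponding points $(f_j+u_j+f)/2$ lie in $\mathcal F$ and within $7\delta$ of $f^*$. Their pairwise distances exceed $3\delta-2\delta=\delta$. By (A.8) there are at most $4e^{49h}$ of them. Hence $q\le16e^{65h}$.

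**Step 4: Construct the initial value.** Let $N(r)=\max_j|\langle u_j,r\rangle|/(12\delta)$, with $N=0$ if $q=0$. Then $N\le\|\cdot\|$, and the Gaussian maximal inequality gives

$$\mathbb EN(\sigma g)^2\le C(\sigma^2/m)(1+h)=C(\sigma^2/m+\delta^2).$$

If $u\in\mathcal F-\mathcal F$ and $\|u\|\ge12\delta$, then $12\delta u/\|u\|$ belongs to $\mathcal F-\mathcal F$ and lies within $6\delta$ of some $u_j$. This implies $N(u)\ge7\|u\|/8$. Thus $\|u\|\le12\delta+2N(u)$ throughout $\mathcal F-\mathcal F$.

Take $\hat\Delta$ from Lemma A.2, and let $\hat\tau_{\rm init}$ minimize $N(\hat\Delta-f)$ over $f\in\mathcal F$. Then $\|\hat\tau_{\rm init}-\tau\|\le12\delta+4N(\hat\Delta-\tau)$, so

$$\mathbb E\|\hat\tau_{\rm init}-\tau\|^2\le C\{R(\mathcal F,\sigma^2)+\sigma^2/m+B^2\log(2n)/J\}.$$

By (A.6), (A.7) and $v_*/m\le CR(\mathcal F,v_*)$, the last term of Theorem 1 is absorbed into the claimed bound. ∎

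### A.5 Proof for Theorem 3

Take $\zeta_t=0$ and $\varepsilon_t\sim\mathcal N(0,\sigma^2I_m)$, independent of the controls. Set $a=0$ if $T_1\le T_0$, and $a=-\tau$ otherwise. Then $\tau$ affects only the shorter regime $\mathcal T$, which has $T_*$ periods. With $W=0$, the average over $\mathcal T$ is sufficient and has law $\mathcal N(\pm\tau,\sigma^2I_m/T_*)$, with a known sign. This proves the first claim.

For the second claim, subtract the known vector $f^\circ$ from the post-treatment outcomes and rescale so that $b=2$. Let $\tau=\theta\mathbf 1$ with $\theta$ uniform on $[-2,2]$, and choose $a$ as above. Let the $T\times n$ matrix $Z$ of control outcomes have i.i.d. entries with density $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Give every treated unit the same random weight vector $w$, independent of $\theta$, $Z$ and the noise.

The matrix $Z$ and the averages across treated units are sufficient. After changing the sign of $\theta$ if necessary, these averages are

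$$y_t=\theta\mathbf 1\{t\in\mathcal T\}+w^\top Z_t+\nu g_t,\qquad\nu=\sigma/\sqrt m.$$

**Step 1: Construct weights that are hard to learn at any noise level.** We superpose sparse vectors at geometric scales, an idea of Do Ba et al. (2010). Let

$$q=\lfloor n/(3T)\rfloor\ge16,\qquad k=\lceil8T/\log q\rceil\le3T.$$

Form $k$ disjoint groups of $q$ controls. Let $u_0,u_1,\dots$ be i.i.d. vectors, each placing weight $1/k$ on one uniformly and independently chosen member of every group. Define

$$w^{(L)}=\tfrac34\sum_{l=0}^{L-1}4^{-l}u_l,\qquad i_L=I(u_0;Zw^{(L)}+4^{-L}g\mid Z),$$

where $I$ denotes mutual information. The vector $w^{(L)}$ has $\ell_1$ norm at most one, and $|w^{(L)}|^2\le1/k$.

Given $u_0,\dots,u_{l-1}$, subtracting their contribution and multiplying by $4^l$ produces the experiment with $L-l$ scales. The entries of $Zw^{(L)}$ lie in $[-1,1]$. The chain rule and the Gaussian channel bound therefore give

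$$i_1+\dots+i_L=I(u_0,\dots,u_{L-1};Zw^{(L)}+4^{-L}g\mid Z)\le\frac T2\log(1+16^L).$$

Since $\frac12\log16<2$, infinitely many $L$ satisfy $i_L\le2T$. Fix one with $4^{-L}\le\nu$, and put $w=w^{(L)}$.

Let $\hat w$ be any estimator based on $(Z,Zw+\nu g)$. In each group, guess the member chosen by $u_0$ to be the one with the largest entry of $\hat w$. Let $p_1,\dots,p_k$ be the success probabilities. Independence across groups, Fano's inequality and data processing give

$$\sum_{j=1}^k(p_j\log q-\log2)\le2T\le\tfrac14k\log q.$$

As $q\ge16$, we obtain $\sum_jp_j\le k/2$. The member chosen by $u_0$ has weight at least $3/(4k)$ in $w$, and every other member has weight at most $1/(4k)$. A wrong guess thus forces a squared error of at least $1/(8k^2)$ in that group. Consequently,

$$\mathbb E|\hat w-w|^2\ge1/(16k).\tag{A.9}$$

**Step 2: Reduce the effect to a linear function of the weights.** Let bars denote averages over $\mathcal T$. Form $Z^c$ and $y^c$ by subtracting $\bar Z$ and $\bar y$ within $\mathcal T$, leaving the other periods unchanged. Then $y^c$ depends only on $w$, $Z^c$ and the similarly centered noise.

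Reveal $\bar g$, which is independent of that noise. The informative data are then $(Z,y^c)$ and $A=\theta+w^\top\bar Z$. Given $(w,Z,g)$, the variable $A$ is uniform on an interval of length four that contains $[-1,1]$. So the event $|A|\le1$ has probability $1/2$. Conditionally on this event, $A$ is independent of $(w,Z,g)$, whose law is unchanged.

Estimating $\theta$ is equivalent to estimating $w^\top\bar Z=A-\theta$. Also $\|\hat\tau-\theta\mathbf 1\|^2\ge(\langle\hat\tau,\mathbf 1\rangle-\theta)^2$. Hence

$$\mathcal R(\mathcal F)\ge\tfrac12\mathbb E(\bar Z^\top\Gamma\bar Z),\qquad\Gamma=\operatorname{Cov}(w\mid Z,y^c)=\operatorname{Cov}(w\mid Z^c,y^c).$$

Since $y^c$ is a function of $Zw+\nu g$, inequality (A.9) gives $\mathbb E\operatorname{tr}\Gamma\ge1/(16k)$.

**Step 3: Bound the quadratic form.** Given $(Z^c,y^c)$, the coordinates of $\bar Z$ are independent, with variances $s_j^2=\operatorname{Var}(\bar Z_j\mid Z^c)$. Thus

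$$\mathbb E(\bar Z^\top\Gamma\bar Z)\ge\mathbb E\sum_js_j^2\Gamma_{jj}.$$

The conditional density of $\bar Z_j$ at $u$ is proportional to $\prod_{t\in\mathcal T}\varphi(u+Z^c_{tj})$. It is continuously differentiable and compactly supported. The Cramér–Rao inequality for its location family gives

$$s_j^{-2}\le\mathbb E\Big[\Big\{\sum_{t\in\mathcal T}\frac{\varphi'}{\varphi}(Z_{tj})\Big\}^2\Bigm|Z^c\Big].$$

The Fisher information of $\varphi$ is $\pi^2$, so $\mathbb Es_j^{-2}\le\pi^2T_*$. Because $w$ is independent of $Z$, we also have $\mathbb E(\Gamma_{jj}\mid Z^c)\le\mathbb Ew_j^2$. Therefore $\mathbb E\sum_js_j^{-2}\Gamma_{jj}\le\pi^2T_*/k$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_js_j^2\Gamma_{jj}\ge\frac{(\mathbb E\operatorname{tr}\Gamma)^2}{\pi^2T_*/k}\ge\frac1{256\pi^2kT_*}.$$

Finally, $1/k\ge c\min\{1,\log(n/T)/T\}$. Undoing the rescaling proves the theorem. ∎

### A.6 Proof for Proposition 5.1

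Let the control outcomes be independent uniform signs. Take independent $\varepsilon_t\sim\mathcal N(0,I_m)$ and $\zeta_t=0$. Put $k=\lceil\sqrt{T_0}\rceil$, and draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,n\}$. Give every treated unit the vector $w$ that places mass $1/k$ at each draw. Then $|w|^2\ge1/k$.

Fix a unit $i$. Let $\mathbb P_0$ be the joint law of the draws and the inputs of $\hat w_i$ when the term $Z_{t,j_1}/k$ is removed from the outcomes of unit $i$. The likelihood ratio of the true law to $\mathbb P_0$ has second moment $\exp(T_0/k^2)\le e$ under $\mathbb P_0$. Under $\mathbb P_0$, the index $j_1$ is independent of $\hat w_i$, so $\mathbb E_0\hat w_{i,j_1}^2\le1/n$. By symmetry of the draws and the Cauchy–Schwarz inequality,

$$\mathbb E(w^\top\hat w_i)=\mathbb E\hat w_{i,j_1}\le\sqrt{e/n}.$$

Let $\bar w=m^{-1}\sum_i\hat w_i$. Since $n\ge176T_0\ge44k^2$,

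$$\mathbb E|w-\bar w|^2\ge1/k-2\sqrt{e/n}\ge1/(2k).$$

Least squares with an intercept preserves the mean. Hence $\langle\hat\tau,\mathbf 1\rangle$ equals $(w-\bar w)^\top T_1^{-1}\sum_{t>T_0}Z_t$ plus independent centered noise. The post-treatment controls are independent of $w-\bar w$, so

$$\mathbb E\|\hat\tau\|^2\ge\frac{\mathbb E|w-\bar w|^2}{T_1}\ge\frac1{4\sqrt{T_0}\,T_1}.$$

Some fixed value of $w$ attains at least this average. ∎

### A.7 Proof for Corollary 5.3

We use the blocking argument of Yu (1994). There are at most $T$ retained blocks, and they are separated by at least $\ell$ periods. By induction from the definition of $\beta_{\rm mix}$, their joint law is within total variation distance $T\beta_{\rm mix}(\ell)$ of the product of their marginals. They can therefore be coupled to independent blocks with at most this probability of disagreement.

The averages of the independent blocks satisfy Assumptions 3.1 and 3.2 with the same $a$, $W$, $\tau$ and $B$, and with $\sigma^2/\ell$ in place of $\sigma^2$. Their two regimes have $\lfloor T_0/(2\ell)\rfloor\ge T_0/(4\ell)$ and $\lfloor T_1/(2\ell)\rfloor\ge T_1/(4\ell)$ periods, both at least three. Applying the earlier results to this panel gives the stated bounds. ∎
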